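\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\lo}{\underline{c}}
\newcommand{\hi}{\overline{c}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\reg}{\mathrm{reg}}

\title{An Optimal Split-Proof Multi-Armed Bandit Auction\\ for Multi-unit Procurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer buys up to $L$ units from $n$ agents with private costs, private capacities and unknown qualities. Bhat, Jain, Gujar and Narahari designed a learning auction for this setting to keep agents from withholding capacity. We ask what it costs to keep them from \emph{dividing} it among several names. With known qualities it costs nothing. With unknown qualities, we show that the minimax regret is $\Theta(\min\{L,\sqrt{nK}\})$, where $K\ge L$ is the total capacity on offer. When identities are verified, regret $O(\sqrt{nL})$ is attainable. Thus the auctioneer is hurt by capacity that she does not need, and learning can fail with about $\sqrt L$ agents. The upper bound comes from 2D-CREDIT, an index mechanism that is ex post individually rational and in which no combination of splitting and misreporting raises an agent's expected utility. The lower bound allows arbitrary payments and needs only Bayesian incentive constraints. We also show that deterring splits into two equal halves already rules out logarithmic regret on easy instances, for any mechanism with a near-optimal worst case.
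\end{abstract}

\section{Introduction}

A buyer who does not know the quality of a supplier finds it out by placing trial orders. These orders go to good and bad suppliers alike, so a bad supplier would like to be tried as often as possible. For example, a dealer with ten thousand poor components may sell fifty before he is found out. If he spreads the stock over two hundred storefronts, he may sell all of it. The same opportunity arises in crowdsourcing, where a worker can divide his hours among many accounts.

The bidimensional auction of Bhat et al.~\cite{BJGN} is a natural place to study this manipulation. Each agent has a private unit cost and a private capacity, and he may understate the capacity but not overstate it. The dealer above overstates nothing. Yet the learning mechanism 2D-UCB of \cite{BJGN} begins by buying one unit from every name, at an expected price equal to the highest possible cost. As long as there are at most $L$ names, an agent who opens one name per unit sells his whole stock at that price, whatever its quality.

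The auctioneer could refuse to try small suppliers, but then she loses the good ones among them. If she does try them, she must offer a large bad supplier as much as he could earn by posing as many small ones. We determine the best resolution of this conflict. Our contributions are as follows, with the value $R$ of a perfect unit set to $1$.

\begin{itemize}
\item We give a sufficient condition, \emph{pooling}, under which an index rule can be turned into a split-proof and ex post individually rational mechanism (Theorem~\ref{thm:transform}). The resulting mechanism 2D-CREDIT grants each name fictitious reward in proportion to its capacity. Its regret is at most $3\sqrt{nK}$, where $K$ is the total capacity (Theorem~\ref{thm:upper}).

\item We prove that every anonymous, Bayesian split-proof and individually rational mechanism has worst-case regret $\Omega(\min\{L,\sqrt{nK}\})$ (Theorem~\ref{thm:lower}). So 2D-CREDIT is optimal up to a constant whenever learning is possible. With verified identities the regret is $O(\sqrt{nL})$ (Corollary~\ref{cor:single}). When capacities are of order $L$, splitting raises this to $\Theta(\min\{L,n\sqrt L\})$.

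\item We prove a lower bound for individual instances, using only splits into two equal halves. If the worst-case regret is $W$, then a large losing agent of capacity $k$, who would have won with perfect quality, causes regret $\Omega(k/W)$ however obviously bad he is (Theorem~\ref{thm:every}).
\end{itemize}

\section{Positioning of our Work}

Optimal auctions originate with Myerson~\cite{Myerson}, and Iyengar and Kumar~\cite{IK} treated suppliers with private capacities. Bhat et al.~\cite{BJGN} added unknown qualities. We use their model, their regularity condition and their benchmark 2D-OPT. They allow one name per agent and evaluate regret by simulation. Truthful bandit mechanisms were introduced in \cite{BSS,DK}; see \cite{CFZ} for recent work on procurement. Our payments use the self-resampling method of Babaioff, Kleinberg and Slivkins~\cite{BKS}, as does 2D-UCB. Resampling can itself reward splitting, and we add a correction for this.

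False-name bids without learning are well studied. Yokoo, Sakurai and Matsubara~\cite{YSM} showed that VCG resists them under a submodularity condition. The term split-proof is used by Moulin~\cite{Moulin} in scheduling, and Mazorra and Della Penna~\cite{MD} consider false names that share a budget. Pan et al.~\cite{Pan} characterize Sybil-proof single-item auctions, and Garimidi, Neuder and Roughgarden~\cite{GNR} study Sybils in procurement. Qualities are not learnt in these models.

The closest work on bandits is on strategic replication of arms, by Shin, Lee and Ok~\cite{SLO} and Shin, Esmaeili and Hajiaghayi~\cite{SEH}. There the principal sees who registered each arm, and the algorithms choose first an owner and then one of his arms. Our auctioneer never sees ownership, and must also elicit costs and capacities. The idea that cheap names force a distrust of newcomers is due to Friedman and Resnick~\cite{FR}; see also \cite{Liquid}. Resnick and Sami~\cite{RS1,RS2} protect a recommender system by giving each new rater a small initial reputation, and prove that resisting manipulation forces some information to be discarded. Our credit is in the same spirit, but their model has no purchases, capacities or cost bids.

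Several of our tools are familiar. Describing an index rule by running minima is Weber's prevailing-charge argument~\cite{Weber}. Exploration bonuses inversely proportional to the number of samples were used by Simchi-Levi, Zheng and Zhu~\cite{SZZ} to control the tail of the regret. Product-form trade-offs between regrets on different instances appear, without incentives, in Lattimore~\cite{Lattimore}. To our knowledge, neither a regret-optimal bandit auction that resists hidden splitting nor a lower bound on the regret caused by splitting has been given before.

\section{Notation and Preliminaries}

The auctioneer may buy up to $L\ge2$ units. Agent $i$ has a unit cost $c_i\in[\lo,\hi]$, a capacity $k_i\in\{1,\dots,L\}$ and a quality $q_i\in[0,1]$. Here $\lo\ge0$ and $w=\hi-\lo>0$. The $t$-th unit bought from $i$ is worth $Rs_{i,t}$. The rewards $s_{i,t}\in[0,1]$ are independent, and those in row $i$ are identically distributed with mean $q_i$. Write $S_{i,t}=s_{i,1}+\dots+s_{i,t}$. Our lower bounds need only Bernoulli rewards.

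We call $(k,q)$ a \emph{market} and $(c,k,q)$ a \emph{profile}. The number of agents is $n$, and $K=\sum_ik_i$. In a market the costs are independent, and $c_i$ has a known distribution $F(\cdot\mid k_i)$ with positive density $f(\cdot\mid k_i)$. As in \cite{BJGN}, this prior is \emph{regular}: the virtual cost
\[
H(c,k)=c+\frac{F(c\mid k)}{f(c\mid k)}
\]
is non-decreasing in $c$ and non-increasing in $k$.

A mechanism receives one bid, a cost and a capacity, from each of finitely many \emph{names}. It buys units one at a time, sees only the rewards of the units it buys, and then pays. Name $i$ sells $x_i$ units and receives $p_i$, which we assume integrable. Since agents choose their own names, all mechanisms are \emph{anonymous}: relabelling the names only relabels the distribution of the outcome.

\begin{definition}[Split]
A split of an agent with cost $c$ and capacity $k$ is a nonempty set $J$ of names with bids $(b_j,k_j)$ such that $b_j\in[\lo,\hi]$, the $k_j$ are positive integers, and $\sum_{j\in J}k_j\le k$. Every unit delivered under these names has the agent's reward distribution. His utility is $\sum_{j\in J}(p_j-cx_j)$.
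\end{definition}

The case $|J|=1$ gives the misreports of \cite{BJGN}. The constraint $\sum_jk_j\le k$ extends their ban on overstating capacity. It is appropriate when, for instance, offered stock must be inspected or reserved. Section~\ref{sec:every} shows what happens without it.

\begin{definition}[Split-Proof]
A mechanism is \emph{split-proof} if, for all reward distributions and all bids of the other names, no split gives an agent higher expected utility than one truthful bid. The expectation is over the rewards and the mechanism's coins. It is \emph{Bayesian split-proof} if this holds in every market when the other agents are truthful and the expectation is also over their costs.
\end{definition}

Both notions are required market by market. Unlike \cite{BJGN}, we do not average over the other agents' capacities.

\begin{definition}[Individually Rational]
A mechanism is \emph{ex post IR} if a truthful agent's utility is always non-negative. It is \emph{IR} if his expected utility is non-negative at every profile. It is \emph{interim IR} if this holds after averaging over the other agents' costs.
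\end{definition}

Let $G_i=Rq_i-H(c_i,k_i)$. Call an integer vector $y$ \emph{feasible} if $0\le y_i\le k_i$ and $\sum_iy_i\le L$, and put
\[
\OPT(c,k,q)=\max_{y\text{ feasible}}\sum_iG_iy_i\ \le\ RL.
\]
The optimal auction for known qualities, 2D-OPT, gives the auctioneer expected utility $\E_c[\OPT]$ in the market $(k,q)$.

\begin{definition}[Regret]
The regret of a mechanism in a market, under truthful bidding, is
\[
\Reg(k,q)=\E_c[\OPT]-\E\Big[\sum_i(Rq_ix_i-p_i)\Big].
\]
\end{definition}

We use the standard consequences of truthfulness in cost (\cite{Myerson}; see also Theorems 1 and 2 of \cite{BJGN}). Fix a market and a Bayesian split-proof mechanism. Let $X_i(z)$ and $u_i(z)$ be the expected sales and utility of a truthful agent $i$ with cost $z$. Then $X_i$ is non-increasing and
\begin{equation}\label{eq:env}
u_i(c_i)=u_i(\hi)+\int_{c_i}^{\hi}X_i(z)\,dz .
\end{equation}
Averaging over $c_i$ gives $\E[p_i]=\E[H(c_i,k_i)x_i]+u_i(\hi)$, and hence
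\begin{equation}\label{eq:Reg}
\Reg(k,q)=\E\Big[\OPT-\sum_iG_ix_i\Big]+\sum_iu_i(\hi).
\end{equation}
If truthfulness holds for all fixed bids of the others, then monotonicity and \eqref{eq:env} also hold with $c_{-i}$ fixed. We then write $\rho_i(z)$ for the expected utility, and define the \emph{profile regret}
\begin{equation}\label{eq:reg}
\reg(c,k,q)=\OPT(c,k,q)-\sum_iG_i\,\E[x_i]+\sum_i\rho_i(\hi).
\end{equation}
By \eqref{eq:Reg}, $\Reg=\E_c[\reg]$. A bound on $\reg$ at all profiles is therefore a bound on $\Reg$.

\section{Auction with Split Capacities}

We first reduce split-proofness to a comparison of quantities sold. We then give a learning rule that passes this comparison, and bound its regret.

\subsection{Sufficiency Conditions for Split-Proofness}

An \emph{index rule} assigns to the $t$-th unit of name $i$ an appraisal $a_{i,t}$, which is a function of $k_i$ and $s_{i,1},\dots,s_{i,t-1}$. Given virtual costs $h_i$, the index of that unit is $a_{i,t}-h_i$. The rule repeatedly buys from the name, among those with capacity left, whose next unit has the highest index. It stops after $L$ purchases, or when no such index is positive. Ties are broken by a ranking of the names fixed at the start: \emph{larger capacity first}, and uniformly at random among equal capacities.

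Define the \emph{score} of a unit by
\[
v_{i,t}=\min_{t'\le t}a_{i,t'}-h_i .
\]
Order all units by decreasing score, then by the rank of the name, then by increasing $t$.

\begin{lemma}\label{lem:order}
Fix the rewards and the ranking. An index rule buys units in the above order, and it buys a unit if and only if its score is positive and fewer than $L$ units precede it. Consequently, if some names raise their virtual costs or withdraw, then
\begin{enumerate}
\item[(a)] every other name sells at least as much as before;
\item[(b)] these names together sell at most as much as before.
\end{enumerate}
\end{lemma}

\begin{proof}
Scores are non-increasing within a name, so the first unbought unit in the order is the next unit of some name. We maintain the invariant that the index and the score of each name's next unit agree, except possibly for the name bought from last. This holds at the start.

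When there is no exception, the rule and the order choose the same unit and agree on its sign. When name $i$ is an exception, its index exceeds its score, so its score equals that of the unit just bought. Then $i$ is still first in the order, with positive score, and the rule also chooses $i$. Thus the rule leaves a name only when there is no exception, which preserves the invariant.

For (a), the change can only reduce the number of units that precede a given unit of another name. For (b), the number of units with positive score does not increase, so neither does the total bought. Now apply (a).
\end{proof}

\begin{definition}[Pooling]
An index rule is \emph{pooling} if the following holds against any rivals. Let an agent use names $j\in J$ with $\sum_jk_j\le k$ and virtual costs $h_j\ge h$. Then his expected total sales are at most his expected sales under a single name with capacity $k$ and virtual cost $h$.
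\end{definition}

An index rule is turned into a mechanism as follows.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Transformation of an index rule}

\textbf{Input:} bids $(b_i,k_i)$ and a parameter $\mu\in(0,1)$.
\begin{enumerate}
\item Independently for each name, draw $\nu_i\in\{0,1,\dots\}$ with $\Prob(\nu_i=\ell)=(1-\mu)\mu^\ell$. Let $Z_i$ be a product of $\nu_i$ independent uniform $[0,1]$ variables, and put $\alpha_i=\hi-(\hi-b_i)Z_i$.
\item Run the index rule with $h_i=H(\alpha_i,k_i)$.
\item Pay
\[
p_i=b_ix_i+\mathbf 1\{\nu_i\ge1\}\,\frac{(\hi-b_i)x_i}{\mu}+\mu w\,k_i\ln k_i .
\]
\end{enumerate}
\end{minipage}}
\end{center}

Apart from the last term of the payment, this is the self-resampling of \cite{BKS} in the form used by \cite{BJGN}. Note that $\alpha_i\ge b_i$, with equality if $\nu_i=0$, and that $\alpha_i$ is non-decreasing in $b_i$. We call the last term the \emph{retainer}. An agent with several names is unlikely to have all of them resampled at once, and the retainer offsets this advantage.

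\begin{theorem}\label{thm:transform}
Algorithm 1 turns every pooling index rule into a split-proof and ex post IR mechanism.
\end{theorem}

\begin{proof}
Since $p_i\ge b_ix_i$, the mechanism is ex post IR.

Fix an agent with cost $c$ and capacity $k$, the rival bids, and the capacities $(k_j)_{j\in J}$ of a split. Let $k_1$ be the largest of these and let $\hat k=\sum_jk_j$. For a vector $b$ of cost bids on $J$, let $X_j(b)$ be the expected sales of name $j$. Let $X^\circ(z)$ be the agent's expected sales under the single bid $(z,k)$.

\emph{Step 1: expected payments.} Given $\nu_j\ge1$, we have $Z_j=UZ'$, where $U$ is uniform and $Z'$ is independent of $U$ and has the unconditional law of $Z_j$. So $\alpha_j$ is then distributed as if $j$ had bid $\hi-(\hi-b_j)U$, which is uniform on $[b_j,\hi]$. Since $\Prob(\nu_j\ge1)=\mu$,
\begin{equation}\label{eq:pay}
\E[p_j]=b_jX_j(b)+\int_{b_j}^{\hi}X_j(z,b_{-j})\,dz+\mu wk_j\ln k_j .
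\end{equation}
In particular, the truthful utility is $\int_c^{\hi}X^\circ(z)\,dz+\mu wk\ln k$.

\emph{Step 2: reduction to equal bids.} Write $\vee$ for the maximum, taken coordinatewise on vectors. By \eqref{eq:pay}, the expected utility earned through name $j$, without its retainer, is
\[
(b_j-c)X_j(b)+\int_{b_j}^{\hi}X_j(z,b_{-j})\,dz\ \le\ \int_c^{\hi}X_j(z\vee b_j,b_{-j})\,dz .
\]
This is an equality if $b_j\ge c$. If $b_j<c$, it holds because $X_j$ is non-increasing in its own bid, by Lemma~\ref{lem:order}(b). Parts (a) and (b) of that lemma, applied with the $Z_i$ fixed, give in turn
\[
\sum_jX_j(z\vee b_j,b_{-j})\ \le\ \sum_jX_j(z\vee b)\ \le\ \sum_jX_j(z,\dots,z).
\]
Hence the expected utility of the split is at most
\begin{equation}\label{eq:split}
\int_c^{\hi}\sum_jX_j(z,\dots,z)\,dz+\mu w\sum_jk_j\ln k_j .
\end{equation}

\emph{Step 3: pooling.} Let $V(h)$ be the agent's expected sales under a single name with capacity $k$ and virtual cost $h$, averaged also over the rivals' resampling. Let all names in $J$ bid $z$, and condition on $(\nu_j,Z_j)_{j\in J}$. By regularity, $h_j\ge H(\alpha_j,k)\ge H(z,k)$.

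If $\nu_1=0$, then $\alpha_1=z$, and pooling bounds the expected total sales by $V(H(\alpha_1,k))$. If $\nu_1\ge1$, the names other than $1$ sell at most $\hat k-k_1$ units. Withdrawing them does not hurt name $1$, by Lemma~\ref{lem:order}(a). So pooling for the set $\{1\}$ bounds the expected sales of name $1$ by $V(H(\alpha_1,k))$. Since $\E[V(H(\alpha_1,k))]=X^\circ(z)$, we get
\[
\sum_jX_j(z,\dots,z)\le X^\circ(z)+\mu(\hat k-k_1).
\]

\emph{Step 4: the retainer.} By Step 3, the integral in \eqref{eq:split} exceeds $\int_c^{\hi}X^\circ(z)\,dz$ by at most $\mu w(\hat k-k_1)$. The split loses at least this much in retainers, because $\ln y\ge1-1/y$ gives
\[
k\ln k-\sum_jk_j\ln k_j\ \ge\ \hat k\ln(\hat k/k_1)\ \ge\ \hat k-k_1 . \qedhere
\]
\end{proof}

\subsection{2D-CREDIT: A Split-Proof Learning Mechanism}

Give name $i$ a \emph{credit} $B_i>0$, and use the appraisals
\begin{equation}\label{eq:index}
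a_{i,t}=R\cdot\frac{B_i+S_{i,t-1}}{t}.
\end{equation}
This is the average value of the first $t$ units if the credit is counted as reward and the unit about to be bought turns out to be worthless.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 2: 2D-CREDIT}

\textbf{Input:} bids $(b_i,k_i)$ and parameters $\gamma>0$, $\mu\in(0,1)$ fixed before bidding.

Set $B_i=\gamma k_i$ and run Algorithm 1 with the appraisals \eqref{eq:index}.
\end{minipage}}
\end{center}

At a given price, the rule keeps buying from a name while its credit and past rewards cover the bill. If each of several accounts covers its own bill, then the merged account covers the total. The next proof makes this precise.

\begin{lemma}\label{lem:pool}
The index rule \eqref{eq:index} with $B_i=\gamma k_i$ is pooling.
\end{lemma}

\begin{proof}
We couple the split run and the single-name run. The rivals have the same rewards and the same random tie-breaking numbers in both. The single name takes the tie-breaking number of one name in $J$. It then outranks every rival that is outranked by some name in $J$. Indeed, either $k>k_j$ for all $j$, or $J$ is one name of capacity $k$.

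Let $Y_1,Y_2,\dots$ be the reward row of the single name. In the split run, let the $t$-th unit bought from the agent, \emph{under whichever name}, have reward $Y_t$. Every purchase still reveals a fresh sample from his reward distribution, so the split run has the correct law.

Suppose the agent sells $x\ge1$ units in the split run. Let $e$ be the last of them and $v>0$ its score. By Lemma~\ref{lem:order}, all $x$ units have score, and hence index, at least $v$. Fix $t\le x$, and let $t_j$ of the first $t$ units be sold under name $j$. For each $j$ with $t_j\ge1$,
\[
R(\gamma k_j+S_{j,t_j-1})\ \ge\ t_j(v+h_j)\ \ge\ t_j(v+h).
\]
The sums $S_{j,t_j-1}$ use disjoint subsets of $Y_1,\dots,Y_{t-1}$, because $Y_t$ is the latest reward of its name. Rewards are non-negative and $\sum_jk_j\le k$. Adding the inequalities therefore gives
\[
R(\gamma k+Y_1+\dots+Y_{t-1})\ge t(v+h).
\]
This holds for all $t\le x$, so unit $x$ of the single name has score at least $v$.

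Any rival unit that precedes this unit also precedes $e$ in the split run, by the comparison of scores and ranks. It was therefore bought in the split run, so there are at most $L-x$ such units. Thus at most $(L-x)+(x-1)$ units precede unit $x$ of the single name. By Lemma~\ref{lem:order}, the single name sells at least $x$ units.
\end{proof}

The last paragraph also applies to the constant appraisals $a_{i,t}=Rq_i$. With known qualities the integrals in \eqref{eq:pay} can be computed exactly, so Steps 2 and 3 of Theorem~\ref{thm:transform} apply with $\mu=0$. Hence 2D-OPT, with our treatment of ties, is split-proof, as one would expect from \cite{YSM}. The losses in Section~\ref{sec:lower} therefore arise only from splitting and learning together.

\subsection{Regret of 2D-CREDIT}

\begin{lemma}\label{lem:regret}
Run the index rule \eqref{eq:index} with any credits $B_i>0$ and virtual costs $h_i$, and let $g_i=Rq_i-h_i$. For every fixed feasible $y$,
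\[
\E\Big[\sum_ig_i(y_i-x_i)\Big]\le R\sum_i\Big(B_i+\frac{9y_i}{8B_i}\Big).
\]
\end{lemma}

\begin{proof}
By scaling, take $R=1$. Let $\Lambda$ be the score of the last unit bought if $L$ units are bought, and $0$ otherwise. Bought units have score at least $\Lambda$, and the others have score at most $\Lambda$. Also $\Lambda\sum_i(y_i-x_i)\le0$. It therefore suffices to bound the terms $T_i=(g_i-\Lambda)(y_i-x_i)$. Put
\[
M_i=B_i+S_{i,x_i}-q_ix_i,\qquad D_i=\Big(q_i-\min_{t\le k_i}a_{i,t}\Big)^+ .
\]
If $x_i\ge1$, then $M_i\ge x_i(a_{i,x_i}-q_i)$ and $a_{i,x_i}\ge\Lambda+h_i$. Hence
\begin{equation}\label{eq:M}
M_i\ge x_i(\Lambda-g_i)\qquad\text{and}\qquad M_i\ge-x_iD_i .
\end{equation}
Both inequalities also hold when $x_i=0$. We claim that $T_i\le M_i+y_iD_i$.
\begin{itemize}
\item If $x_i<y_i$, then $i$ has an unbought unit. Its score is at least $g_i-D_i$, so $g_i-\Lambda\le D_i$. Thus $T_i=y_i(g_i-\Lambda)+x_i(\Lambda-g_i)\le y_iD_i+M_i$.
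\item If $x_i\ge y_i$ and $x_i\ge1$, then \eqref{eq:M} gives $T_i\le(1-y_i/x_i)M_i\le M_i+y_iD_i$.
\item If $x_i=y_i=0$, then $T_i=0\le M_i$.
\end{itemize}
The event $\{x_i\ge t\}$ is independent of $s_{i,t}$, so $\E[M_i]=B_i$.

It remains to show that $\E[D_i]\le9/(8B_i)$. Since $D_i\le1$, we may assume $B_i\ge9/8$. If $D_i>\delta>0$, then for some $\ell\ge0$ we have $B_i+S_{i,\ell}<(\ell+1)(q_i-\delta)$, and so
\[
\ell(q_i-\delta)-S_{i,\ell}>B_i-1 .
\]
Hoeffding's lemma gives $\E[e^{8\delta(q_i-s_{i,t})}]\le e^{8\delta^2}$. So $\exp\big(8\delta[\ell(q_i-\delta)-S_{i,\ell}]\big)$ is a non-negative supermartingale in $\ell$ that starts at $1$. The maximal inequality gives $\Prob(D_i>\delta)\le e^{-8\delta(B_i-1)}$. Integrating over $\delta$,
\[
\E[D_i]\le\frac1{8(B_i-1)}\le\frac9{8B_i}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every regular prior, 2D-CREDIT is split-proof and ex post IR. At every profile,
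\begin{equation}\label{eq:upper}
\reg\le R\Big(\gamma K+\frac{9n}{8\gamma}\Big)+\mu\,(RL+wK\ln L).
\end{equation}
In particular, given upper bounds $n$ and $K$, take $\gamma=\sqrt{n/K}$ and any $\mu$ for which the last term is at most $\frac78R\sqrt{nK}$. Then $\reg$ and $\Reg$ are at most $3R\sqrt{nK}$.
\end{theorem}

\begin{proof}
The incentive claims follow from Theorem~\ref{thm:transform} and Lemma~\ref{lem:pool}.

Let $y^*$ attain $\OPT$, and condition on the resampling. Then $g_i=Rq_i-H(\alpha_i,k_i)\le G_i$, with equality if $\nu_i=0$. Apply Lemma~\ref{lem:regret} with $y_i=y_i^*\mathbf 1\{\nu_i=0\}$, noting that $y_i/B_i\le1/\gamma$. Averaging over the resampling,
\[
\E\sum_iG_ix_i\ \ge\ \E\sum_ig_ix_i\ \ge\ (1-\mu)\OPT-R\Big(\gamma K+\frac{9n}{8\gamma}\Big).
\]
Finally, $\OPT\le RL$ and $\sum_i\rho_i(\hi)=\mu w\sum_ik_i\ln k_i\le\mu wK\ln L$. Substituting in \eqref{eq:reg} proves \eqref{eq:upper}.
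\end{proof}

If no bounds on $n$ and $K$ are known, take $\gamma=L^{-1/2}$ and $\mu\le\frac78R/\big(\sqrt L\,(R+w\ln L)\big)$. Since $K\le nL$, the regret is then at most $3Rn\sqrt L$ for all $n$ at once.

For comparison, the same lemmas give the usual bandit rate when identities are verified.

\begin{corollary}\label{cor:single}
If each of at most $n$ agents can use only one name, there is a truthful, ex post IR mechanism with regret at most $3R\sqrt{nL}$.
\end{corollary}

\begin{proof}
Use $B_i=\sqrt{L/n}$. The appraisals no longer depend on capacity, so Lemma~\ref{lem:order} gives pooling for $|J|=1$. This is all that the proof of Theorem~\ref{thm:transform} needs for single-name deviations. Since $\sum_iy_i\le L$, the bound of Lemma~\ref{lem:regret} is at most $\frac{17}8R\sqrt{nL}$. Argue as in Theorem~\ref{thm:upper}, with $\mu$ small.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

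The mechanisms in this section may be randomized. They may adapt to the number and the sizes of the names, condition payments on rewards, and pay agents who sell nothing.

\subsection{Worst-Case Markets}

To find good small agents, a mechanism must try bad small ones too. Any one large agent can hide among the small ones. So \emph{every} large agent must be offered the value of all these trials, although none of them actually splits.

\begin{lemma}\label{lem:lower}
Let $R=1$, and let $m,r,N$ be positive integers with $N\le r$ and $(m+1)r\le L$. Let costs be uniform on $[\frac12+w,\frac12+2w]$ for every capacity, where $w=\frac1{16}\sqrt{N/r}$. Every Bayesian split-proof, interim IR mechanism has
\[
\Reg\ge\frac{mrw}{32}=\frac{m\sqrt{Nr}}{512}
\]
in some market with fewer than $2m+N$ agents and total capacity $(N+1)mr$.
\end{lemma}

\begin{proof}
Call an agent \emph{good} if his quality is $\frac12+4w$ and \emph{bad} if it is $\frac12$. Virtual costs lie in $[\frac12+w,\frac12+3w]$. So $G_i\ge w$ for good agents and $G_i\le-w$ for bad ones. Call an agent \emph{small} if his capacity is $r$ and \emph{large} if it is $mr$. Consider three markets, each of total capacity $(N+1)mr$:
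\begin{center}
\begin{tabular}{c|ccc}
 & good, small & bad, small & bad, large\\\hline
$P$ & $m$ & $0$ & $N$\\
$Q$ & $m$ & $m$ & $N-1$\\
$Q'$ & $m+1$ & $m-1$ & $N-1$
\end{tabular}
\end{center}
In each, $\OPT$ buys all the good capacity and nothing else. Since costs are uniform, \eqref{eq:env} gives $u_i(\lo)=u_i(\hi)+w\,\E[x_i]$. Hence \eqref{eq:Reg} and interim IR give
\begin{equation}\label{eq:goodbad}
\Reg\ \ge\ w\sum_{i\text{ good}}\E[r-x_i]+\sum_{i\text{ bad}}u_i(\lo),
\end{equation}
and every term on the right is non-negative. We may assume $\Reg(Q')\le mrw/8$, as otherwise we are done.

\emph{Step 1: bad small agents are tried in $Q$.} Fix a bad small agent $j$ of $Q$. Making him good gives $Q'$. By anonymity and \eqref{eq:goodbad}, $\E_{Q'}[r-x_j]\le r/8$. So $\Prob_{Q'}(x_j\ge r/2)\ge3/4$. Put $\tau=\lceil r/(2N)\rceil$ and
\[
A=\{x_j\ge\tau\}\cap\{c_j\ge\lo+w/4\}.
\]
Since $x_j$ is an integer, $x_j\ge r/2$ implies $x_j\ge\tau$. Thus $\Prob_{Q'}(A)\ge1/2$.

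The event $A$ is determined by the costs, the mechanism's coins, the other reward rows and the first $\tau-1$ rewards of $j$. Only the last of these differ in law between $Q$ and $Q'$. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(\frac12+4w)$ from $\mathrm{Bernoulli}(\frac12)$ is at most their $\chi^2$-divergence, which is $64w^2=N/(4r)$. Pinsker's inequality gives
\[
|\Prob_Q(A)-\Prob_{Q'}(A)|\le\sqrt{\tfrac12(\tau-1)\tfrac N{4r}}\le\tfrac14 .
\]
So $\Prob_Q(A)\ge1/4$. By interim IR,
\begin{equation}\label{eq:rent}
\E_Q[p_j-\lo\,x_j]\ \ge\ \E_Q[(c_j-\lo)x_j]\ \ge\ \frac14\cdot\frac w4\cdot\tau\ \ge\ \frac{rw}{32N}.
\end{equation}

\emph{Step 2: each large agent in $P$ can collect these amounts.} Take a large agent $i$ of $P$ with cost $\lo$. Let him open $m$ names of capacity $r$, and draw their cost bids independently from the prior. The mechanism then faces exactly the bids and rewards of truthful play in $Q$. By \eqref{eq:rent}, his expected utility is at least $mrw/(32N)$. This strategy is a mixture of splits, so $u_i(\lo)\ge mrw/(32N)$ in $P$. Summing over the $N$ large agents in \eqref{eq:goodbad} gives $\Reg(P)\ge mrw/32$.
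\end{proof}

\begin{theorem}\label{thm:lower}
Let $3\le n\le L$ and $L\le K\le nL$. There is a uniform cost prior, independent of capacity, under which every Bayesian split-proof, interim IR mechanism has
\[
\Reg\ge\frac R{5120}\min\{L,\sqrt{nK}\}
\]
in some market with at most $n$ agents and total capacity at most $K$. Consequently, in the worst case over regular priors, the minimax regret on these markets is $\Theta(R\min\{L,\sqrt{nK}\})$, both for split-proof and for Bayesian split-proof mechanisms.
\end{theorem}

\begin{proof}
By scaling the costs, take $R=1$. Put
\[
m=\lfloor n/3\rfloor,\qquad r=\lfloor L/(2m)\rfloor,\qquad N=\min\{m,\ r,\ \lfloor K/L\rfloor\}.
\]
Then $m\ge n/5$ and $L/4\le mr\le L/2$. It follows that $(m+1)r\le L$, that $2m+N\le n$, and that $(N+1)mr\le NL\le K$. So Lemma~\ref{lem:lower} applies, and its markets are admissible.

If $N=r$, then $m\sqrt{Nr}=mr\ge L/4$. Otherwise $N\ge\min\{n/5,K/(2L)\}\ge K/(5L)$, and
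\[
m^2Nr=m\cdot N\cdot mr\ \ge\ \frac n5\cdot\frac K{5L}\cdot\frac L4=\frac{nK}{100}.
\]
This proves the lower bound. The matching upper bound is the better of Theorem~\ref{thm:upper} and buying nothing.
\end{proof}

The prior in Theorem~\ref{thm:lower} depends on $n$, $K$ and $L$, but the failure of learning does not rely on this. Take $N=r=m=\lfloor\sqrt L\rfloor-1$ in Lemma~\ref{lem:lower}. The costs are then uniform on $[\frac9{16},\frac{10}{16}]$ and the qualities are $\frac12$ and $\frac34$, for every $L\ge4$. With fewer than $3\sqrt L$ agents, the regret is $\Omega(L)$. With verified identities it is $O(L^{3/4})$, by Corollary~\ref{cor:single}.

\subsection{Individual Profiles}\label{sec:every}

Standard bandit algorithms combine worst-case regret of order $\sqrt L$ with regret of order $\log L$ on each instance with fixed gaps. The credit in 2D-CREDIT lets even a plainly bad agent cause a loss proportional to his capacity. We now show that this is unavoidable, under a much weaker requirement on splits.

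\begin{definition}[Halving-Proof]
A mechanism is \emph{halving-proof} if the condition in the definition of split-proofness holds for single-name misreports, and for the split of a true type $(c,2\ell)$ into two bids $(c,\ell)$.
\end{definition}

Let costs be independent of capacities, so that $H=H(c)$. Fix a profile, and give each unit of agent $i$ the value $G_i$. Let $\lambda$ be the value of the $L$-th best unit if that unit exists and its value is positive, and $0$ otherwise. Then
\begin{equation}\label{eq:dual}
\OPT=\lambda L+\sum_ik_i(G_i-\lambda)^+ .
\end{equation}
Let $G^*=\max\{0,\max_iG_i\}$. For $0<\delta\le w$, call agent $i$ \emph{$\delta$-idle} if
\[
G_i\le\lambda-\delta,\qquad c_i+\delta\le\hi,\qquad R-H(c_i+\delta)\ge G^*+\delta .
\]
Such an agent loses by a margin, but would win by a margin if his quality were perfect.

\begin{theorem}\label{thm:every}
Let a halving-proof, IR mechanism satisfy $\reg\le W$ at all profiles with at most $n+\log_2L$ agents, where $W\ge\delta$. Then at every profile with $n$ agents,
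\[
\reg\ \ge\ \frac{\delta^3}{16\,wW}\sum_{i\in I}k_i ,
\]
where $I$ is the set of $\delta$-idle agents with $k_i\ge4W/\delta$.
\end{theorem}

\begin{proof}
Fix $i\in I$. Let $r$ be the least power of two that is at least $2W/\delta$, so that $r<4W/\delta\le k_i$. Let $d$ be the largest integer with $2^dr\le k_i$. Then $0\le d\le\log_2L$ and $2^d\ge k_i\delta/(8W)$.

\emph{Step 1: repeated halving.} Agent $i$ can report capacity $2^dr$. So $\rho_i(c_i)$ is at least the utility of a truthful agent in his place with that capacity. That agent can halve, and by anonymity the two halves earn equally. So his utility is at least twice that of a truthful agent of capacity $2^{d-1}r$, in the profile where the other half is a separate agent. Repeat this with one half each time. After $d$ steps,
\[
\rho_i(c_i)\ge2^d\rho_j(c_i),
\]
where $j$ has cost $c_i$, capacity $r$ and quality $q_i$, in a profile with only $n+d$ agents. All agents of this profile have $G\le G^*$.

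\emph{Step 2: agent $j$ must be tried.} Change the cost of $j$ to $c_i+\delta$ and his quality to $1$. An allocation with $x_j=0$ can now be improved by at least $\delta r$, by adding his $r$ units and dropping at most $r$ others. By \eqref{eq:reg} and IR, $W\ge\delta r\,\Prob(x_j=0)$, so $\Prob(x_j=0)\le1/2$.

The event $\{x_j=0\}$ does not depend on the rewards of $j$. So with his original quality and the bid $c_i+\delta$, his expected sales are at least $1/2$. Monotonicity, \eqref{eq:env} and IR give $\rho_j(c_i)\ge\delta/2$. Therefore
\[
\rho_i(c_i)\ge\frac{k_i\delta^2}{16W}.
\]

\emph{Step 3: this utility is lost to the auctioneer.} Return to the original profile. By \eqref{eq:dual}, every feasible $x$ satisfies $\OPT-\sum_iG_ix_i\ge\sum_i(\lambda-G_i)^+x_i$. Monotonicity and \eqref{eq:env} give $\rho_i(c_i)\le\rho_i(\hi)+w\,\E[x_i]$. Using IR and $\delta\le w$,
\[
\reg\ \ge\ \sum_{i\in I}\big(\delta\,\E[x_i]+\rho_i(\hi)\big)\ \ge\ \frac\delta w\sum_{i\in I}\rho_i(c_i).
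\]
Combining this with Step 2 proves the theorem.
\end{proof}

For example, let $R=1$ and let costs be uniform on $[0,1]$. A lone agent with cost $\frac18$, capacity $L$ and quality $0$ is $\frac14$-idle. If $\frac14\le W\le L/16$, the regret at this profile is at least $L/(1024W)$. So a mechanism with $W\le\sqrt L\,(\log L)^{O(1)}$ loses at least $\sqrt L/(\log L)^{O(1)}$ to one agent who never delivers a good unit. With $\gamma=L^{-1/2}$, 2D-CREDIT has $W=O(\sqrt L\log L)$ and loses $O(\sqrt L)$ here. The bound is thus tight up to a logarithmic factor.

The same example shows why the constraint $\sum_jk_j\le k$ is needed. Suppose that the agent could offer his whole capacity $L$ under each of two names. He would never fail to deliver, since at most $L$ units are bought. Consider a truthful IR mechanism that deters this. Put $d=\lceil\log_2L\rceil$, and let $W$ bound its profile regret with up to $1+d$ agents. Repeat the proof with copying in place of halving, and with $r=L$. If $W\le L/8$, Steps 1 and 2 give $\rho_i(c_i)\ge2^d/8\ge L/8$, and Step 3 gives $\reg\ge L/32$. So $W\ge L/32$ in any case, and the profile regret is linear with only logarithmically many agents.

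\section{Conclusion}

We have determined the cost of capacity splitting in bidimensional bandit procurement. The minimax regret is $\Theta(\min\{L,\sqrt{nK}\})$, so the capacity on offer takes the place of the quantity demanded in the usual rate. A credit proportional to capacity attains this rate and deters every split. The lower bound on individual profiles shows that such a credit cannot be withdrawn early, even from a plainly bad agent, without a loss elsewhere. Two questions remain. The first is the minimax regret under one fixed prior when agents are few, since the prior in Theorem~\ref{thm:lower} depends on the parameters. The second is whether $\sqrt{nK}$ can be attained without knowing the ratio $n/K$ in advance. Tuning $\gamma$ from the bids would let agents influence it.

\end{document}
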